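\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MRC}{\textup{MRC}}

\title{A Short Proof of the Pareto Frontier of\\ Non-Clairvoyant Scheduling with Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of total completion time on one preemptive machine, when the job sizes are unknown and a prediction of their order, or of the sizes themselves, is given. Benomar and Perchet proved that for every $R>2$ the best consistency of a deterministic $R$-robust algorithm is
\[
c(R)=R\Big(1-\Big(1-\frac{R+2}{R^2}\Big)^{\frac R{R+2}}\Big),
\]
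and that their greedy algorithm attains it. We give a short, self-contained proof of this theorem, for the same algorithm and in both prediction models. Two applications of the concavity of the offline optimum reduce the analysis to jobs of equal size. On such jobs, a single multiplicative recursion gives both the upper and the lower bound. The two bounds agree before any limit is taken, so the proof also gives the exact trade-off for every fixed number of jobs and every $R>2$.
\end{abstract}

\section{Introduction}

In non-clairvoyant scheduling, a machine has to process $n$ jobs and discovers the size of each one only by finishing it. Preemption is free, and the cost is the sum of the completion times. A scheduler that knew the sizes would run the shortest job first~\cite{Smith56}. Without this knowledge the best competitive ratio is $2$, which Round-Robin achieves~\cite{MPT94}.

A learning-augmented algorithm~\cite{LV21,PSK18} also receives a prediction, which may be wrong. It is \emph{$c$-consistent} if its cost is at most $c$ times the optimum whenever the prediction is correct, and \emph{$R$-robust} if its cost is always at most $R$ times the optimum. The best achievable pairs $(c,R)$ form the Pareto frontier.

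Purohit, Svitkina and Kumar~\cite{PSK18} gave the first trade-off for predicted sizes, and Lindermayr and Megow~\cite{LM22} introduced predicted orders. Wei and Zhang~\cite{WZ20} proved a lower bound and settled the case of two jobs. The deterministic frontier was found by Benomar and Perchet~\cite{BP26}. Their algorithm, \emph{Maximal Robust Commitment} ($\MRC_R$), is a natural greedy rule, but its analysis is long, and the value $c(R)$ comes out of two separate computations, one for each bound.

\subsection{Contributions}

We give a simpler proof of the main result of~\cite{BP26}, which consists of the following two statements.

\begin{theorem}[Upper bound]\label{thm:ub}
Let $R>2$. The algorithm $\MRC_R$, which uses only a predicted order, has robustness at most $R$ and consistency at most
\[
c(R)=R\Big(1-\Big(1-\frac{R+2}{R^2}\Big)^{\frac R{R+2}}\Big).
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lb}
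Let $R>2$. With a predicted order or with predicted sizes, no deterministic $R$-robust algorithm has consistency smaller than $c(R)$.
\end{theorem}

Both proofs go through the same finite product. For $n$ jobs, set
\begin{equation}\label{eq:consts}
\alpha=\frac2{R+2},\qquad \mu=\frac{n+1}{R+1},\qquad m=\lfloor\mu\rfloor,\qquad d_x=\frac{(R-2)(n+1)}2+\frac x\alpha\quad(x\ge0),
\end{equation}
and
\begin{equation}\label{eq:cn}
P_n=\Big(1+\frac{\mu-m}{d_m}\Big)\prod_{k=0}^{m-1}\Big(1+\frac1{d_k}\Big),\qquad c_n(R)=R-\Big(1+\frac1R\Big)(R-2)\,P_n .
\end{equation}
One more short computation, not needed for the two theorems above, gives a sharper result.

\begin{theorem}[Fixed number of jobs]\label{thm:n}
Let $R>2$ and $n\ge1$, and consider only instances with $n$ jobs. In both prediction models, the best consistency of a deterministic $R$-robust algorithm is $c_n(R)$, and $\MRC_R$ attains it.
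\end{theorem}

For example, $c_4(3)=\frac{26}{25}$ and $c_7(3)=\frac{14}{13}$, while $c(3)\approx1.156$. The only outside result we use is the optimality of running the shortest job first. The separate theorem of~\cite{BP26} on randomized algorithms is not treated here.

\paragraph{Organization.} Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:algo} recalls the algorithm. Section~\ref{sec:overview} defines \emph{plans}, our one new notion, and outlines the argument. Section~\ref{sec:disc} lists open questions. The appendix contains the complete proofs.

\subsection{Technical overview}

\paragraph{The robustness invariant.} A deterministic algorithm is $R$-robust exactly when the cost it has paid never exceeds $R$ times the optimum of the work it has done. This principle, and the algorithm built on it, are those of~\cite{BP26}. Our proofs of the invariant and of its necessity are condensed versions of theirs.

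\paragraph{Algorithm analysis.} The consistency bound is the hard part of~\cite{BP26}. There, the run on an arbitrary instance is accounted for in layers of elapsed time. An eight-step argument then compares it with a continuous target, estimating separately the layers above and below the current level and controlling discretization errors. Finally, the best target is obtained from a differential equation and integrated.

We need none of these steps. We compare the run with an offline sequence of $n-1$ levels that respects the invariant at completion times only. Convexity shows that the greedy algorithm does at least as well as any such sequence. These sequences can be added to one another, so it is enough to write one down for jobs of size $1$.

\paragraph{A matching lower bound.} We keep from~\cite{BP26} the hard instance, two linear bounds on the optimum and the cut-off index $m$. The change is to measure remaining work in place of work done ahead of schedule. The recursion then becomes homogeneous, and its solution is the product $P_n$ already met in the upper bound. This removes the unrolled sum, the Riemann approximation and the second evaluation of $c(R)$.

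\subsection{Related work}

\paragraph{Scheduling with predictions.} At consistency $1+\varepsilon$, the algorithms of~\cite{PSK18,BCLS25} were proved $O(1/\varepsilon)$-robust. The right order $\varepsilon^{-1/2}$ was reached concurrently in~\cite{BP26}, by Li, Christianson and Li~\cite{LCL26}, and in an anonymous submission discussed in both papers. Tu, Liu and Shen~\cite{TLS26} obtain this order for a whole class of schedules, with weights. To our knowledge, \cite{BP26} contains the only earlier proof of Theorem~\ref{thm:ub}.

\paragraph{A fixed number of jobs.} The adversary that ends all unfinished jobs at once is due to Wei and Zhang~\cite{WZ20}. Li, Christianson and Li~\cite{LCL26} apply it at several completions of $n$ unit jobs. They obtain an implicit lower bound for each $n$, whose limit is $c(R)$, and they identify equal processing of the unfinished jobs and tight constraints as the extremal structure. Their algorithm is within a factor $\frac32$ of their bound. We use the same instance and adversary, and do not claim a stronger lower bound. What Theorem~\ref{thm:n} adds is an explicit formula together with an exactly matching upper bound.

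\paragraph{Related techniques.} Acting greedily subject to a guarantee against the worst continuation is the threat-based method of El-Yaniv, Fiat, Karp and Turpin~\cite{EFKT01}. Our decomposition of an instance into instances with sizes $0$ and $1$ corresponds to the layers of~\cite{BP26}, but we use it to build an offline schedule and never decompose the run. Concavity of the optimum and a decomposition of a cone also appear in~\cite{LCL26}, where they serve to bound the robustness of a different algorithm.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Model.} Throughout, $R>2$. Jobs of sizes $p_1,\dots,p_n>0$ are present at time $0$. The algorithm processes the unfinished jobs at non-negative rates of sum at most $1$. The \emph{elapsed time} $e_j(t)$ is the processing that job $j$ has received by time $t$, and its completion time $C_j$ is the first time at which $e_j=p_j$. We put $C_0=0$. A deterministic algorithm chooses its rates until the next completion as a function of $n$, the prediction and the past completions. A predicted order is correct if it lists the jobs by non-decreasing size, and predicted sizes are correct if they equal $p$. Sorting predicted sizes gives a predicted order, so an upper bound for orders holds in both models.

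\paragraph{The cost paid so far.} If $N(t)$ jobs are unfinished at time $t$, the cost paid by time $t$ is
\[
F(t)=\int_0^tN(s)\,ds=\sum_{j=1}^n\min(C_j,t).
\]

\paragraph{The frozen instance.} By Smith's rule~\cite{Smith56}, the optimal cost of jobs with sizes $e\in\mathbb R_{\ge0}^n$ is
\begin{equation}\label{eq:phi}
\Phi(e)=\min_{\pi}\sum_{j=1}^n\pi(j)\,e_j ,
\end{equation}
where $\pi$ ranges over the permutations of $\{1,\dots,n\}$. The minimum is attained when $\pi(j)$ is the \emph{rank} of $e_j$ in non-increasing order. Thus $\OPT=\Phi(p)$, and $\Phi(e(t))$ is the optimum of the instance frozen at time $t$. Zero coordinates do not affect $\Phi$. As a minimum of finitely many linear forms, $\Phi$ is continuous and concave, and
\begin{equation}\label{eq:super}
\Phi\Big(\sum_i\lambda_iy^i\Big)\ \ge\ \sum_i\lambda_i\,\Phi(y^i)\qquad\text{for all }\lambda_i\ge0,\ y^i\in\mathbb R^n_{\ge0}.
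\end{equation}

\section{Maximal Robust Commitment}\label{sec:algo}

\paragraph{The robustness invariant.} The algorithm of~\cite{BP26} is designed to maintain
\begin{equation}\label{eq:inv}
D(t):=F(t)-R\,\Phi(e(t))\le0 .
\end{equation}
Once all jobs are complete, this says that the cost is at most $R\cdot\OPT$.

\paragraph{The algorithm.} The \emph{committed job} $j$ is the earliest unfinished job in the predicted order. The other unfinished jobs are \emph{waiting}. They have a common elapsed time $\ell$, called the \emph{level}. The run of $\MRC_R$ is divided into steps. If $N=1$, a final step runs the last job to completion. Otherwise the algorithm computes
\[
\gamma_c=1+|\{i:e_i>e_j\}|,\qquad \gamma_r=1+|\{i\ne j:e_i>\ell\}|+\frac N2,\qquad g(a)=a\gamma_c+(1-a)\gamma_r ,
\]
where the counts include completed jobs, and makes one of two moves.
\begin{itemize}
\item \emph{Commit step.} If $D<0$ or $\gamma_c\ge N/R$, it takes $a=1$.
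\item \emph{Mixing step.} Otherwise, it takes the solution $a$ of $g(a)=N/R$.
\end{itemize}
Job $j$ gets rate $a$, and the waiting jobs share the rate $1-a$ equally. The step lasts until a job completes, or $e_j$ or $\ell$ rises to the size of a completed job, or $D$ rises to $0$. Here ``rises to'' means ``reaches from strictly below''. We regard steps as half-open intervals $[t,t')$.

\section{Overview of the analysis}\label{sec:overview}

\subsection{Reduction to equal sizes}

Let $0\le p_1\le\dots\le p_n$, where zero sizes are allowed for convenience. Suppose that the jobs complete in this order without idle time, and that the later jobs all have elapsed time $L_k$ when job $k$ completes. The vector of elapsed times and the time at that moment are
\[
x^k=(p_1,\dots,p_k,L_k,\dots,L_k),\qquad T_k=p_1+\dots+p_k+(n-k)L_k .
\]
We also put $T_0=L_0=0$ and $T_n=p_1+\dots+p_n$. With this notation, a \emph{plan} for $p$ is any sequence $0\le L_1\le\dots\le L_{n-1}$ such that
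\begin{equation}\label{eq:plan}
\sum_{i<k}T_i+(n-k+1)\,T_k\ \le\ R\,\Phi(x^k)\qquad\text{for }1\le k<n .
\end{equation}
Its \emph{cost} is $T_1+\dots+T_n$. Condition~\eqref{eq:plan} is the invariant at the $k$-th completion. A plan is chosen with full knowledge of $p$.

On a correct order, $\MRC_R$ costs no more than any plan (Lemma~\ref{lem:compare}). The reason is that $D$ is convex in time while one job runs alone. If running it alone breaks the invariant now, the invariant is still broken when the job completes. Moreover, by~\eqref{eq:super}, a sum of plans is a plan for the sum of the instances. Every sorted instance is a non-negative combination of the vectors $(0,\dots,0,1,\dots,1)$, so only unit jobs need a plan (Lemma~\ref{lem:super}).

\subsection{The optimal plan and the lower bound}

For unit jobs, let $w_k$ be the work that remains at the $k$-th completion. In these variables, \eqref{eq:plan} becomes
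\[
d_kw_k\le H_k,\qquad\text{where}\qquad H_0=(R-2)\,\OPT,\quad H_{k+1}=H_k+w_k ,
\]
and the cost is $R\cdot\OPT-H_n$. So each completion multiplies $H_k$ by at most $1+1/d_k$. The best plan keeps the constraints tight up to completion $m$ and then stops raising the level. It costs $c_n(R)\,\OPT$ (Lemma~\ref{lem:unit}). The same calculation, with inequalities, applies to every robust algorithm (Lemma~\ref{lem:lb}). Finally, $c_n(R)$ tends to $c(R)$ from below (Lemma~\ref{lem:product}).

\section{Discussion}\label{sec:disc}

The proof explains why equal sizes are the hardest case: they span the extreme rays of the cone of sorted instances, and plans can be added along this cone. We mention two directions.

\paragraph{Other scheduling models.} The reduction needs a concave optimum, and costs that are linear on the instances compatible with a given order. With weights, the extreme rays are instances whose non-zero sizes are proportional to the weights. We have not determined the resulting trade-off.

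\paragraph{Randomized algorithms.} A randomized algorithm need not satisfy~\eqref{eq:inv} on each run, and with predicted sizes it can beat $c(R)$~\cite{BP26}. Our argument does not determine the randomized frontier.

\appendix
\part*{Appendix: complete proofs}

\section{Robustness of \texorpdfstring{$\MRC_R$}{MRC}}

\begin{lemma}[The run]\label{lem:run}
For every instance and every predicted order, $\MRC_R$ finishes in finitely many steps, never idles, and maintains $D\le0$. The committed job always runs strictly faster than each waiting job. At every time in a mixing step, $D=0$, and running the committed job alone would give $D$ a positive right derivative.
\end{lemma}

\begin{proof}
We show by induction that each step starts with $D\le0$ and with the waiting jobs at a common level $\ell\le e_j$. This holds at time $0$. If $N=1$, then $\Phi$ grows at rate at least $1$, so $D$ decreases.

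Let $N\ge2$, and consider any $a\in(\frac1N,1]$, so that $j$ is strictly faster than each waiting job. As they advance, $j$ has rank $\gamma_c$. The waiting jobs have ranks $q+2,\dots,q+N$, where $q=|\{i\ne j:e_i>\ell\}|$, and the mean of these ranks is $\gamma_r$. The ranks stay valid until a job completes or $e_j$ or $\ell$ rises to the size of a completed job. Until then, \eqref{eq:phi} gives
\[
D'=N-R\,g(a).
\]
In a commit step, either $D'\le0$, or $D$ starts negative and the step stops if it reaches $0$. A mixing step starts with $D=0$, and since $\gamma_c\ge1$ and $\gamma_r\ge1+\frac N2$,
\[
g(1)<\frac NR<\frac{N+1}2\le g\Big(\frac1N\Big).
\]
So the chosen $a$ lies in $(\frac1N,1)$ and keeps $D=0$, whereas $a=1$ would give $D'>0$ at any time of the step. In both cases $\ell\le e_j$ is preserved, and a newly committed job starts at the level. This completes the induction.

Each step is finite, because $j$ has a positive rate. At most $n^2$ steps end with an elapsed time rising to a job size. Any other step ends with $D$ rising to $0$ while $\gamma_c<N/R$. It is therefore followed by a mixing step, which must end in the first way. Hence there are at most $2n^2$ steps.
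\end{proof}

\section{Consistency of \texorpdfstring{$\MRC_R$}{MRC}}

\subsection{Reduction to equal sizes}

\begin{lemma}[Comparison with a plan]\label{lem:compare}
Let $0<p_1\le\dots\le p_n$, and run $\MRC_R$ with the predicted order $1,\dots,n$. For every plan for $p$, we have $C_k\le T_k$ for all $k$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:run}, the committed job moves strictly ahead of the waiting jobs, and it is no longer than any of them. So the jobs complete one at a time, in order. As there is no idle time, $C_n=T_n$ and, for $k<n$,
\[
C_k=p_1+\dots+p_k+(n-k)\,\ell_k ,
\]
where $\ell_k=e_n(C_k)$ is the level at time $C_k$. It suffices to show that $\ell_k\le L_k$ for $k<n$.

Let $k$ be the first index at which this fails. Then $\ell_{k-1}\le L_{k-1}\le L_k<\ell_k$, so there is a last time $t\in[C_{k-1},C_k)$ at which the level equals $L_k$. The level rises just after $t$, so $t$ belongs to a mixing step. If job $k$ ran alone from time $t$ for a duration $s$, the value of $D$ would be
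\[
\psi(s)=\sum_{i<k}C_i+(n-k+1)(t+s)-R\,\Phi\big(p_1,\dots,p_{k-1},\,e_k(t)+s,\,L_k,\dots,L_k\big).
\]
This function is convex, because $\Phi$ is concave. By Lemma~\ref{lem:run}, $\psi(0)=0$ and $\psi'(0^+)>0$. Hence $\psi(s)>0$ for all $s>0$.

Now take $s=p_k-e_k(t)>0$. The argument of $\Phi$ is then $x^k$, and $t+s$ is the sum $T_k$ of its coordinates. Since $C_i\le T_i$ for $i<k$, condition~\eqref{eq:plan} gives $\psi(s)\le0$, a contradiction.
\end{proof}

\begin{lemma}[Adding plans]\label{lem:super}
Suppose that, for each $1\le\nu\le n$, the instance of $\nu$ unit jobs has a plan of cost at most $c$ times its optimum. Then every instance $p_1\le\dots\le p_n$ has a plan of cost at most $c\,\Phi(p)$.
\end{lemma}

\begin{proof}
Let $v^\nu=(0,\dots,0,1,\dots,1)\in\mathbb R^n$ have $\nu$ ones. Putting $n-\nu$ zeros in front of the plan for $\nu$ unit jobs gives a plan $L^\nu$ for $v^\nu$ of the same cost: the added constraints read $0\le0$, and the others are unchanged.

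Since $p$ is sorted, $p=\sum_\nu\lambda_\nu v^\nu$ with all $\lambda_\nu\ge0$. The sequence $L=\sum_\nu\lambda_\nu L^\nu$ is non-negative and non-decreasing. Both $T_k$ and $x^k$ are linear in $(p,L)$, so by~\eqref{eq:super} the sequence $L$ satisfies~\eqref{eq:plan}. Its cost is at most $c\sum_\nu\lambda_\nu\Phi(v^\nu)\le c\,\Phi(p)$, again by~\eqref{eq:super}.
\end{proof}

\subsection{The optimal plan for equal sizes}\label{app:unit}

Consider $n$ unit jobs, so that $\OPT=\frac{n(n+1)}2$. We first record three elementary facts, which also serve in the lower bound.

First, the constants~\eqref{eq:consts} satisfy $0\le m<n$, $d_x>0$ and, by expanding,
\begin{equation}\label{eq:d}
d_x\ =\ \frac{R(n+x+1)}2-(n-x+1)\ =\ \frac{R(n-x+1)}2-(R+1)(\mu-x).
\end{equation}

Second, given numbers $w_0=n,\ w_1,\dots,w_{n-1},\ w_n=0$, let
\[
H_k=(R-2)\,\OPT+w_0+\dots+w_{k-1} .
\]
Then $H_0=d_0w_0$ and, since $n(n+1)=2\,\OPT$,
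\begin{equation}\label{eq:H}
\sum_{0\le i<k}(n-w_i)+(n-k+1)(n-w_k)=R\cdot\OPT-H_k-(n-k+1)\,w_k\qquad(0\le k\le n).
\end{equation}
For $k=n$ this reads $\sum_{i=1}^n(n-w_i)=R\cdot\OPT-H_n$.

Third, let $e=(1,\dots,1,1-z_{k+1},\dots,1-z_n)$, where the $z_j\in[0,1]$ have sum $w$. Then
\begin{equation}\label{eq:lin}
\OPT-\Phi(e)\ \ge\ \sum_{j>k}j\,z_j\qquad\text{and}\qquad \OPT-\Phi(e)\ \ge\ \frac{n+k+1}2\,w ,
\end{equation}
with equality when the $z_j$ are all equal. The first bound is~\eqref{eq:phi} with the identity permutation. The second is its average with the bound given by the permutation that reverses $k+1,\dots,n$.

\begin{lemma}[A plan for unit jobs]\label{lem:unit}
The instance of $n$ unit jobs has a plan of cost $c_n(R)\,\OPT$.
\end{lemma}

\begin{proof}
Let $w_0=n$ and
\[
w_k=w_{k-1}\cdot\min\Big\{1-\frac R{2d_k},\ 1-\frac1{n-k+1}\Big\}\qquad(1\le k\le n).
\]
The first term of the minimum equals $(d_{k-1}+1)/d_k>0$, so $w_k\ge0$ and $w_n=0$. Put $L_k=1-\frac{w_k}{n-k}$ for $k<n$, so that $T_k=n-w_k$.

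The second term of the minimum ensures that $0=L_0\le L_1\le\dots\le L_{n-1}\le1$. The first ensures, by induction from $d_0w_0=H_0$, that
\begin{equation}\label{eq:rec}
d_kw_k\ \le\ (d_{k-1}+1)\,w_{k-1}\ \le\ H_{k-1}+w_{k-1}\ =\ H_k .
\end{equation}
By~\eqref{eq:H}, the equality case of~\eqref{eq:lin} and the first form of $d_k$ in~\eqref{eq:d}, the inequality $d_kw_k\le H_k$ is exactly~\eqref{eq:plan}. So $L$ is a plan.

By the second form of $d_k$ in~\eqref{eq:d}, the minimum is attained by its first term for $k\le m$, and by its second term for $k>m$. Hence $d_kw_k=H_k$ for $k\le m$, and $H_m=H_0\prod_{k<m}(1+1/d_k)$. For $k\ge m$ we have $w_k=\frac{n-k}{n-m}\,w_m$. Summing these terms and using~\eqref{eq:d} once more,
\[
H_n=H_m+\frac{n-m+1}2\,w_m=\Big(1+\frac1R\Big)\big(H_m+(\mu-m)\,w_m\big)=\Big(1+\frac1R\Big)H_0P_n .
\]
The cost of the plan is $R\cdot\OPT-H_n=c_n(R)\,\OPT$.
\end{proof}

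\subsection{The product}

The use of Bernoulli's inequality below is borrowed from the lower bound of~\cite{BP26}.

\begin{lemma}[The limit]\label{lem:product}
We have $c_n(R)\le c(R)$ for every $n$, and $c_n(R)\to c(R)$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Let $K=d_\mu/d_0=\frac{R^2}{(R+1)(R-2)}$. Then $c_n(R)=R-\frac RKP_n$. Since $\frac1K=1-\frac{R+2}{R^2}$ and $1-\alpha=\frac R{R+2}$, we also have $c(R)=R-\frac RKK^\alpha$.

For $\delta\ge0$, Bernoulli's inequality gives
\[
1+\frac\delta{d_k}\ \ge\ \Big(1+\frac\delta{\alpha d_k}\Big)^\alpha=\Big(\frac{d_{k+\delta}}{d_k}\Big)^\alpha .
\]
Applied to the factors of~\eqref{eq:cn}, this telescopes to $P_n\ge K^\alpha$. In the other direction,
\[
\ln P_n\ \le\ \sum_{k=0}^m\frac1{d_k}\ \le\ \frac1{d_0}+\int_0^\mu\frac{dx}{d_x}=\frac1{d_0}+\alpha\ln K ,
\]
and $d_0\to\infty$ as $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
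Robustness is the inequality $D\le0$ of Lemma~\ref{lem:run} at the end of the run. If the order is correct, label the jobs along it. By Lemmas~\ref{lem:super}, \ref{lem:unit} and~\ref{lem:product}, the instance has a plan of cost at most $c(R)\,\OPT$. By Lemma~\ref{lem:compare}, $\MRC_R$ costs no more.
\end{proof}

\section{The lower bound}

Fix $n$, and a deterministic algorithm that is $R$-robust on instances with $n$ jobs. It may use either type of prediction, and it may idle.

\begin{lemma}[The invariant is necessary]\label{lem:freeze}
Every run of the algorithm on $n$ jobs satisfies $F(t)\le R\,\Phi(e(t))$ at all times.
\end{lemma}

\begin{proof}
Fix $t$ and $\eta>0$. Keep the prediction, and change the size of each job $j$ that is unfinished at time $t$ to $e_j(t)+\eta$. In the original run, none of these jobs reaches its old or its new size by time $t$, and the other sizes are unchanged. By induction over the completions, the two runs therefore coincide on $[0,t]$. So the new run costs at least $F(t)$, while its optimum tends to $\Phi(e(t))$ as $\eta\to0$. Robustness gives the claim.
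\end{proof}

\begin{lemma}[Cost on unit jobs]\label{lem:lb}
On $n$ unit jobs with a correct prediction, the algorithm costs at least $c_n(R)\,\OPT$.
\end{lemma}

\begin{proof}
Label the jobs so that $C_1\le\dots\le C_n$. These times are finite by robustness. Let $w_k=\sum_j(1-e_j(C_k))$ be the work that remains at time $C_k$, and define $H_k$ as in Section~\ref{app:unit}. We have $C_k\ge n-w_k$ and $F(C_k)=\sum_{i<k}C_i+(n-k+1)C_k$. So Lemma~\ref{lem:freeze} and~\eqref{eq:H} give
\begin{equation}\label{eq:lb}
R\,\big(\OPT-\Phi(e(C_k))\big)\ \le\ H_k+(n-k+1)\,w_k\qquad(0\le k\le n).
\end{equation}
With the second bound of~\eqref{eq:lin}, this yields $d_kw_k\le H_k$, hence $H_{k+1}\le(1+1/d_k)H_k$.

For the completions from $m$ on, let $z_j=1-e_j(C_m)$. Among $w_m,\dots,w_{n-1}$, a job $j>m$ contributes only to $w_m,\dots,w_{j-1}$, and at most $z_j$ to each. The first bound of~\eqref{eq:lin}, together with~\eqref{eq:lb} at $k=m$, then gives
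\[
R\,(H_n-H_m)\ \le\ R\sum_{j>m}(j-m)\,z_j\ \le\ H_m+(n-m+1-Rm)\,w_m=H_m+(R+1)(\mu-m)\,w_m .
\]
Since $\mu\ge m$ and $w_m\le H_m/d_m$,
\[
H_n\ \le\ \Big(1+\frac1R\Big)\big(H_m+(\mu-m)\,w_m\big)\ \le\ \Big(1+\frac1R\Big)H_0P_n .
\]
The cost is at least $\sum_k(n-w_k)=R\cdot\OPT-H_n\ge c_n(R)\,\OPT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
By Lemma~\ref{lem:lb}, the consistency is at least $c_n(R)$ for every $n$. By Lemma~\ref{lem:product}, it is at least $c(R)$.
\end{proof}

\section{The trade-off for a fixed number of jobs}

\begin{proof}[Proof of Theorem~\ref{thm:n}]
The lower bound is Lemma~\ref{lem:lb}. By Lemmas~\ref{lem:compare}, \ref{lem:super} and~\ref{lem:unit}, the consistency of $\MRC_R$ on $n$ jobs is at most $\max_{\nu\le n}c_\nu(R)$. It remains to show that $P_n$ is non-increasing in $n$.

Let $n$ vary over the reals, and use $u=d_0$ as the parameter, so that $d_k=u+k/\alpha$ and $d_\mu=Ku$, with $K$ as in Lemma~\ref{lem:product}. The product~\eqref{eq:cn} is continuous in $u$, including where $\mu$ crosses an integer. Consider an interval on which $m$ is constant, and write $\delta=\mu-m\in[0,1)$. The factor $1+\delta/d_m=1-\alpha+\alpha Ku/d_m$ has derivative $Km/d_m^2$. Using the telescoping identity $\sum_{k<m}\frac1{d_kd_{k+1}}=\frac m{d_0d_m}$, we get
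\[
\frac{d\ln P_n}{du}=\frac{Km}{d_m(d_m+\delta)}-\sum_{k<m}\frac1{d_k(d_k+1)}=\sum_{k<m}\frac1{d_kd_{k+1}}\Big(\frac{d_\mu}{d_m+\delta}-\frac{d_{k+1}}{d_k+1}\Big).
\]
Each bracket equals $\frac R2\big(\frac\delta{d_m+\delta}-\frac1{d_k+1}\big)$, which is negative because $\delta<1$ and $d_k<d_m$.
\end{proof}

\end{document}
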